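# Counting Separated $k$-Clusterings in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drexler, Hennes, Lahiri, Schmidt and Wargalla approach fair Euclidean $k$-min-sum-radii by listing all clusterings whose balls are separated and keeping the cheapest fair one. Their list is exponential in the inverse of the separation. We ask how short such a list can be.

We fix $k$, allow any dimension, and measure separation between the *minimum enclosing balls* of the clusters. We construct point sets with $\delta^{-\Omega(k^2)}$ different $k$-clusterings whose balls have radius at most $1$ and are at least $\delta$ apart. We also prove that no point set, however large, has more than $\delta^{-O(k^2)}$ of them. Both bounds hold up to factors depending only on $k$.

If the balls need only be disjoint, the worst-case number for $n$ points is $n^{\Theta(k^2)}$, and all such clusterings can be listed in time $n^{O(k^2)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, a quadratic exponent is needed even to decide whether one of them is fair and has small maximum radius, when the number of colors is unbounded. These are bounds on separated clusterings, not hardness results for $k$-min-sum-radii itself. A four-point example shows that the earlier listing procedure, as printed, can miss a separated clustering.

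## 1 Introduction

In the Euclidean *$k$-min-sum-radii* problem ($k$-MSR), a finite set $P\subset\mathbb R^d$ is to be split into at most $k$ clusters so that the radii of their minimum enclosing balls (MEBs) have the smallest possible sum. The *$k$-center* problem minimizes the largest radius instead. In the fair versions the points are colored, and each color must be suitably represented in each cluster. Many fairness constraints are *mergeable*: a feasible clustering stays feasible when two clusters are united.

Merging is cheap for the sum of radii. Two balls at distance less than $\delta$ fit into one ball whose radius exceeds the sum of theirs by at most $\delta/2$. So under a mergeable constraint, some nearly optimal clustering has balls that keep a distance from each other.

Drexler et al. [9] build their approximation scheme on this observation. Their main lemma [9, Lemma 4] mentions neither costs nor colors. It states that every covering by $k$ balls that remain disjoint after enlargement by a factor $1+\delta$ can be recovered from approximate radii and $O(k/\delta^6)$ cluster labels. This gives $k^{O(k/\delta^6)}$ candidates per choice of radii, regardless of $n$ and $d$.

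How far this method can be improved depends on how many separated clusterings there are. The question must be asked about MEBs, since arbitrary covering balls admit no bound independent of $n$. For $P=\{e_1,\dots,e_n\}$, the point $e_i$ and the ball of radius $\sqrt2$ around $-e_i$ form a well-separated covering for every $i$. Moreover, every bipartition of this set is covered by two large disjoint balls.

We therefore call a clustering *disjoint* if the MEBs of its clusters are pairwise disjoint. Its *gap* is the least distance between two of them. Taking suprema over point sets of all dimensions, let

- $G_k(\delta)$ be the largest number of $k$-clusterings of one finite set that have all radii at most $1$ and gap at least $\delta$;
- $D_k(n)$ be the largest number of disjoint $k$-clusterings of a set of at most $n$ points.

A clustering counted by $G_k(\delta)$ is $(1+\delta/3)$-separated in the sense of [9].

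**Our Results.** We determine both exponents up to a constant factor.

**Theorem 1.** *There is an absolute constant $C$ such that for every $k\ge2$ there are $a_k,b_k>0$ with*
$$a_k\,\delta^{-k(k-1)/4}\le G_k(\delta)\le b_k\,\delta^{-Ck^2}\qquad(0<\delta\le1),$$
$$\lfloor n/(2k^2)\rfloor^{k(k-1)/2}\le D_k(n)\le n^{Ck^2}\qquad(n\ge2).$$
*Both lower bounds already hold in $\mathbb R^k$.*

So the list of separated clusterings is polynomial in $1/\delta$, but its degree is quadratic in $k$. Prescribing the radii to precision $\delta^{O(1)}$ lowers the degree by only $O(k)$.

The quadratic exponent also governs the search for a single clustering. The input to *Disjoint Fair $k$-Center* consists of $k$, a colored multiset of rational points, a radius $R$, and a fraction $\alpha_g$ for each color $g$. The question is whether some disjoint $k$-clustering has all radii at most $R$ and gives each color $g$ at least an $\alpha_g$-fraction of every cluster. This is the fairness notion of Bera et al. [6] with lower bounds only.

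**Theorem 2.** *For $n$ rational points of total encoding length $\ell$ in any dimension, all disjoint $k$-clusterings can be listed in time $n^{O(k^2)}\operatorname{poly}(\ell)$. Unless the Exponential Time Hypothesis (ETH) fails, Disjoint Fair $k$-Center with an unbounded number of colors cannot be solved in time $f(k)\,\ell^{o(k^2)}$ on inputs of length $\ell$, for any function $f$, even in $\mathbb R^k$.*

For constant $k$ one can thus optimize over disjoint clusterings in polynomial time under any efficiently testable constraint, mergeable or not. For example, Euclidean $k$-center is NP-hard already for $k=2$ [15], but it becomes polynomial for constant $k$ whenever some optimal clustering is disjoint. The upper bound on $G_k(\delta)$ is a counting result only: we do not obtain a listing algorithm with running time $\delta^{-O(k^2)}\operatorname{poly}(\ell)$.

**How We Obtain the Bounds.** For the lower bounds we let $k$ balls nearly touch in pairs and put a row of points through each contact. Moving the cuts in these rows by $\tau$ tilts the contacts by $O(\tau)$, which costs only $O(\tau^2)$ of the gap. Hence all $\binom k2$ cuts can be chosen independently.

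For the listing algorithm, suppose the centers are known up to error $\Delta$. Then only points within $O(\Delta)$ of a contact are hard to classify. A constant number of points per contact can stand in for them at all scales at once, and recomputing the MEBs halves the error.

The bound on $G_k(\delta)$ takes the most work. Too many clusterings would yield a family in which the center of a nearly largest ball is displaced by $\Delta$ in nearly orthogonal directions. The points supporting one such ball then stick out of another by $2\Delta^2$ on average, measured in squared distance. We show that the neighboring balls cannot cover that much.

**Further Related Work.** An MEB is determined by at most $d+1$ points, so there are at most $n^{O(dk)}$ disjoint clusterings in $\mathbb R^d$. Capoyleas, Rote and Woeginger [7] enumerate linearly separable clusterings in the plane. We know of no earlier polynomial bound in unbounded dimension.

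The closest counting result is due to Deshpande, Louis and Singh [8]. They consider clusterings in which each point is closer to its own cluster mean than to any other by a factor $\alpha$. For clusters of comparable cardinality they optimize over these in time $2^{\operatorname{poly}(k/(\alpha-1))}nd$, and they give examples with $2^{\tilde\Omega(k/(\alpha^2-1))}$ such clusterings. Theorem 1 shows that separation of MEBs behaves differently.

Optimal $k$-MSR solutions have more structure than disjointness. Extending work of Abrahamsen et al. [1], da Fonseca and Gerard [10] split them recursively by hyperplanes, which leaves $(dn)^{O(k)}$ candidates. By Theorem 1, disjointness alone cannot give such a bound.

For the sum of diameters, Behsaz and Salavatipour [5] obtain time $n^{O(k^2)}$ by guessing a witness for each ordered pair of clusters, and our anchors in Section 2.3 play a similar role. Banerjee et al. [4] improve that time to $n^{O(k)}$. In general metrics, Grandoni, Gupta and Yadav [11] give a parameterized $(2+\varepsilon)$-approximation for $k$-MSR with mergeable constraints.

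**Preliminaries.** A *$k$-clustering* is a partition into at most $k$ nonempty sets. We write $B(c,r)$ for a closed ball. The *power* of $x$ with respect to $B=B(c,r)$ is $\pi_B(x)=\|x-c\|^2-r^2$.

If $B(c,r)$ is the MEB of $X$, then $c$ lies in the convex hull of the points of $X$ on its boundary (see [3, Lemma 2.2]). A probability distribution $\mu$ on these points with mean $c$ is a *support distribution*. For every ball $B'=B(c',r')$ it satisfies
$$\mathbb E_{x\sim\mu}\,\pi_{B'}(x)=r^2-r'^2+\|c-c'\|^2.\tag{1}$$

If $x\in B(c,r)$ and $x'\in B(c',r')$ lie in disjoint balls, then $\|(x'-x)-(c'-c)\|\le r+r'<\|c'-c\|$. Squaring gives
$$\|x'-x\|^2<2\langle x'-x,\;c'-c\rangle.\tag{2}$$

## 2 Separated Clusterings in Arbitrary Dimension

### 2.1 The Main Construction

Fix $k\ge2$ and work in the hyperplane $H=\{x\in\mathbb R^k:\sum_i x_i=2\}$. With $\beta=\sqrt{2/(k(k-1))}$, put
$$o_i=2e_i,\qquad p_i=o_i+\beta(ke_i-\mathbf 1),\qquad y_{ij}(s)=(1-s)e_i+(1+s)e_j .$$
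We call $p_i$ a *pole*. For $|s|\le 1$, the point $y_{ij}(s)$ lies on the segment from $o_i$ to $o_j$.

Given $N\ge1$, let $h=1/(\Lambda N^2)$, where $\Lambda$ is a large integer depending only on $k$. For $i<j$, *row $ij$* consists of $y_{ij}(0),y_{ij}(h),\dots,y_{ij}(Nh)$. The *sites* are the poles, the points $o_i$, and the points of all rows. There are at most $2k^2N$ sites.

For $t=(t_{ij})_{i<j}$ with entries in $\{0,\dots,N+1\}$, define a clustering $\mathscr C(t)$ as follows. Cluster $C_i$ contains $p_i$ and $o_i$. The first $t_{ij}$ sites of row $ij$ go to $C_i$, and the others go to $C_j$.

**Lemma 3.** *If $\Lambda$ is large enough, the following hold for all $N$.*

*(a) If all entries of $t$ lie in $\{1,\dots,N\}$, then $\mathscr C(t)$ has radii at most $3/2$ and gap at least $h$.*

*(b) Every disjoint $k$-clustering of the sites with radii at most $3/2$ is of the form $\mathscr C(t)$.*

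*Both statements remain true if $\beta$ is rounded so that the poles move by at most $h$.*

*Proof.* (a) The points $p_i$ and $y_{ij}(0)$, $j\ne i$, are at distance $\sqrt2$ from $o_i$. The vectors $y_{ij}(0)-o_i=e_j-e_i$ are linearly independent, and
$$(p_i-o_i)+\beta\sum_{j\ne i}(y_{ij}(0)-o_i)=0 .$$
So these $k$ points span a full-dimensional simplex in $H$ whose circumcenter $o_i$ lies in its interior.

Let $\tau=2Nh\le2/\Lambda$. The circumcenter is a smooth function of the vertices. Hence there is $\kappa=\kappa(k)$ such that, for large $\Lambda$, moving each vertex within $H$ by at most $\tau$ moves the circumcenter by at most $\kappa\tau$, and both $o_i$ and the new circumcenter stay inside the simplex.

Let $z_{ij}$ be the site of $C_i$ on the row between $i$ and $j$ that is farthest from $o_i$. The simplex with vertices $p_i$ and $z_{ij}$, $j\neq i$, is such a perturbation. It contains $o_i$, and therefore all of $C_i$. It also contains its circumcenter, so its circumscribed ball $B(c_i,r_i)$ is the MEB of $C_i$. In particular $r_i\le\sqrt2+(\kappa+1)\tau\le3/2$.

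Let $u=(e_j-e_i)/\sqrt2$. The vector $z_{ij}-c_i$ has a component $a\ge1$ along $u$ and an orthogonal component of length at most $\kappa\tau$. Thus $r_i\le a+\kappa^2\tau^2/2$, and
$$\langle x-z_{ij},u\rangle\le\kappa^2\tau^2/2\qquad\text{for all }x\in B(c_i,r_i).$$
The symmetric statement holds for $C_j$, and $\langle z_{ji}-z_{ij},u\rangle=\sqrt2h$. So the two balls are at distance at least $\sqrt2h-\kappa^2\tau^2=(\sqrt2-4\kappa^2/\Lambda)h\ge h$.

(b) The $l$-th coordinate of $p_l$ is $2+\beta(k-1)\ge3$. A point of $H$ whose $l$-th coordinate is at most $0$ is therefore at distance at least $3\sqrt{k/(k-1)}$ from $p_l$. This exceeds $3$ even after rounding. So $p_l$ cannot share a cluster with another pole, with $o_i$ for $i\ne l$, or with a site of a row not incident to $l$.

Hence each cluster contains exactly one pole, $o_i$ is clustered with $p_i$, and row $ij$ is shared between $C_i$ and $C_j$. Their balls are disjoint and convex and contain $o_i$ and $o_j$ respectively, so $C_i$ takes a prefix of the row. ∎

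### 2.2 Encoding a Formula in the Cuts

We now let each cut store part of a truth assignment and let fairness check the clauses. Embedding a sparse formula into a small graph is an idea used by Marx [14], and the routing through relays follows Valiant [17].

**Lemma 4.** *Fix $k\ge3$ and $D$. A 3-CNF formula with $m$ variables, each occurring at most $D$ times, can be turned into an equivalent instance of Disjoint Fair $k$-Center in $\mathbb R^k$ in time $2^{O(m/k^2)}\operatorname{poly}(m)$. The constant in the exponent depends only on $D$.*

*Proof.* Spread the variables evenly over nodes $1,\dots,k$, and do the same with the clauses. Each occurrence of a variable in a clause has two ends: the node $a$ of the variable and the node $b$ of the clause. For every pair $(a,b)$, distribute the occurrences with these ends evenly over the relay nodes $c\notin\{a,b\}$.

For each occurrence create two copies of the variable. Store the first on the pair $\{a,c\}$ and the second on $\{c,b\}$. Then build a new formula $\psi$ in which every clause has a *home* node:

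- at $a$, implications make all first copies of a variable equal;
- at $c$, implications make the two copies of an occurrence equal;
- at $b$, the original clause is imposed on the second copies.

The formula $\psi$ is satisfiable exactly when the original one is. It has $q=O(m)$ clauses of at most three literals, and each clause uses only variables stored on pairs containing its home. Every node is an end of $O(m/k+1)$ occurrences, so each pair stores $O(m/k^2+k)$ variables.

Choose $N=2^{O(m/k^2+k)}$ at least as large as the number of assignments on any pair, and take the sites of Lemma 3 with rational $\beta$. For each pair, map the values $t_{ij}\in\{0,\dots,N+1\}$ to assignments of its variables, so that every assignment arises from a value in $\{1,\dots,N\}$. Every $\mathscr C(t)$ now encodes an assignment for $\psi$.

Let $g$ be a clause with home $i$. For $j\ne i$, let $f_{gj}(s)$ be the number of literals of $g$ stored on $\{i,j\}$ that are true when $C_i$ takes $s$ sites of that row. Introduce a color $g$ and place the following numbers of points of this color:

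- $3+f_{gj}(s)-f_{gj}(s-1)$ at the $s$-th site of the row between $i$ and $j$, counted from $o_i$;
- $2+\sum_jf_{gj}(0)$ at $p_i$;
- $6$ at every other pole, and $3$ at every remaining site.

All these numbers lie between $0$ and $6$. Fill every site up to $6q$ points with one unconstrained color. Set $R=3/2$, and $\alpha_g=1/(2q)$ for every clause $g$.

A disjoint clustering never splits a site. A cluster of $v$ sites is fair exactly when it has at least $3v$ points of every clause color. In $\mathscr C(t)$ the counts telescope. The home cluster of $g$ has $3v-1$ points of color $g$, plus one for each true literal of $g$. Any other cluster has at least $3v$, since it gains $3$ at its pole and loses at most $3$ on one row.

Thus $\mathscr C(t)$ is fair exactly when it encodes a satisfying assignment. The two parts of Lemma 3 give the two directions of the equivalence. ∎

### 2.3 Guessing the Contacts

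We need a version of Maurey's sampling lemma [16] in which one sample serves every scale. Its proof is in the appendix.

**Lemma 5.** *Let $\nu$ be a finitely supported distribution, $a$ a point and $M\ge1$ an integer. There is a set $W\subseteq\operatorname{supp}\nu$ of at most $M$ points with the following property. For every $s>0$, some distribution on $W\cup(\operatorname{supp}\nu\setminus B(a,s))$ has its mean within $4s/\sqrt M$ of the mean of $\nu$.*

**Lemma 6.** *A disjoint clustering with exactly $k\ge2$ clusters is determined by $P$ and a sequence of $O(k^2)$ points of $P$. For rational input it can be recovered from this sequence in polynomial time.*

*Proof.* Let cluster $C_i$ have MEB $B(c_i,r_i)$ and support distribution $\mu_i$. For $j\ne i$, let the *anchor* $a_{ij}$ be a point of $C_j$ minimizing $\langle\,\cdot\,,c_j-c_i\rangle$.

Split the support of $\mu_i$ into at most $k-1$ parts according to the nearest anchor $a_{ij}$. Apply Lemma 5 with $M=4096$ to the conditional distribution on each part and its anchor. Let $W_i\subseteq C_i$ be the union of the resulting sets. The sequence lists all anchors and all sets $W_i$, padded to a fixed length by repetition.

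Suppose we have estimates with $\|\hat c_i-c_i\|\le\Delta$ for all $i$. Define
$$Q_i=\{x\in P:\ \langle a_{ij}-x,\ \hat c_j-\hat c_i\rangle>2\Delta\|a_{ij}-x\|\text{ for all }j\ne i\}.$$
Replacing the estimates by the true centers changes this inner product by at most $2\Delta\|a_{ij}-x\|$. This has two consequences.

- $Q_i\subseteq C_i$. Indeed, $x\in Q_i$ implies $\langle a_{ij}-x,c_j-c_i\rangle>0$, so $x\notin C_j$ by the choice of $a_{ij}$.
- $Q_i$ contains every $x\in C_i$ at distance at least $8\Delta$ from all $a_{ij}$. For such $x$, inequality (2) gives $\langle a_{ij}-x,c_j-c_i\rangle>4\Delta\|a_{ij}-x\|$.

Use Lemma 5 with $s=8\Delta$ on each part. This yields a distribution on $Q_i\cup W_i$ that is supported on the boundary of $B(c_i,r_i)$ and has its mean within $\Delta/2$ of $c_i$. Its variance is at least $r_i^2-\Delta^2/4$. So the MEB $B(\tilde c_i,\tilde r_i)$ of $Q_i\cup W_i$ has $\tilde r_i^2\ge r_i^2-\Delta^2/4$. Since $Q_i\cup W_i\subseteq B(c_i,r_i)$, identity (1) gives
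$$\|\tilde c_i-c_i\|^2\le r_i^2-\tilde r_i^2\le\Delta^2/4 .$$

We may therefore replace each $\hat c_i$ by $\tilde c_i$ and halve $\Delta$. Start with arbitrary input points as estimates and with $\Delta\ge\operatorname{diam}P$. Stop when $8\Delta$ is below the least positive distance in $P$. At that time $Q_i=C_i$ for all $i$.

For rational input there are polynomially many rounds. Each MEB center is the solution of a convex quadratic program on a subset of $P$, and such programs can be solved exactly in polynomial time [13]. ∎

### 2.4 Leaders, Cells and the Main Lemma

Fix $0<\delta\le1$. Call a $k$-clustering *admissible* if its radii are at most $1$ and its gap is at least $\delta$. In this section $f$ denotes a positive quantity that depends only on $k$ and may change from line to line. All constants hidden by $O(\cdot)$ are absolute. Our goal is the following.

**Lemma 7.** *For every finite $P$ there is a family of at most $f\delta^{-O(k)}$ subsets of $P$ that contains a cluster of every admissible clustering.*

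**Normalization.** If all radii are below $\delta/2$, the clusters are the components of the graph joining points at distance less than $\delta$. So there is at most one such clustering. Otherwise, guess the largest radius up to a factor of two and scale $P$ up so that it lies in $(1/2,1]$. The gap is still at least $\delta$.

Now join points at distance at most $2$. Every cluster is a clique, so there are at most $k$ components. Each has Euclidean diameter at most $L:=4k$, because a shortest path uses at most two points of each cluster. Guess a component containing a largest cluster, and guess its number of clusters. Discard all other points and move the origin to a remaining point. There are $O(k^2\log(4/\delta))$ guesses in total, and we fix one.

**Leaders.** Let $\sigma=10^{-6}L^{-4}$. The *leader* of a clustering is a cluster whose MEB $B(c,r)$ maximizes $r+\sigma\|c\|^2$. Let $\mathcal F$ be the set of leaders of the admissible clusterings that agree with our guess.

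For each $S\in\mathcal F$, fix one such clustering that it leads. Write $B(c,r)$, $\pi$ and $\mu$ for the MEB of $S$, its power function and a support distribution. Let $C_j$ be the other clusters, with MEBs $B(c_j,r_j)$. Define
$$m_j=\frac{r_jc+rc_j}{r+r_j},\qquad\theta_j=\frac{2r_j}{r+r_j},\qquad u_j=\frac{c_j-c}{\|c_j-c\|},\qquad b=-\frac{2\sigma c}{r}.$$
We call $m_j$ the *contact point* of $C_j$, and we call the index $j$ *large* if $\theta_j\ge1/2$. The following elementary facts are proved in the appendix.

**Lemma 8.** *Every leader has $r\ge1/3$, $\|b\|\le6\sigma L$ and $\theta_j\le1.1$. Moreover:*

*(a) Each $x\in C_j$ satisfies $\|x-m_j\|^2\le\theta_j\pi(x)/2$ and $\|x-m_j\|^2\le2L\langle x-m_j,u_j\rangle$.*

*(b) $\theta_j\le1-\sigma/3+\langle b,m_j-c\rangle$.*

*(c) No point of $B(c,r)$ is within $1/400$ of the contact points of two large indices.*

Let $\gamma>0$ be a sufficiently small absolute constant. Put $\xi_0=\gamma k^{-2/5}$ and $K=8/\sqrt{\xi_0}$. Let $d_S(x)$ be the distance from $x$ to the nearest contact point of a large index, or $\infty$ if there is none. An interval $[\Delta_1,\Delta_0]$ is *quiet* for $S$ if
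$$K\Delta_0\le\tfrac1{400}\qquad\text{and}\qquad\mu\{x:\Delta_1/K<d_S(x)\le K\Delta_0\}\le\tfrac1{20}.$$

The main lemma bounds the cost of locating the leader's center more precisely.

**Lemma 9.** *Let $\delta/8\le\Delta_1<\Delta_0\le L$, and suppose the centers of the members of $\mathcal E\subseteq\mathcal F$ lie in a ball of radius $\Delta_0$. Then some ball of radius $\Delta_1$ contains the centers of at least*
$$f^{-1}\,\delta^{20k}\,(\Delta_1/\Delta_0)^A\,|\mathcal E|$$
*members, where $A$ depends only on $k$. If $[\Delta_1,\Delta_0]$ is quiet for all members of $\mathcal E$, one can take $A=O(k)$.*

*Proof.* Assume $\mathcal E\neq\emptyset$. Put $\xi=\xi_0$ in the quiet case and $\xi=\gamma\sigma^2$ in the general case. Let $A=8\xi^{-2}\ln(1/\xi)$. In both cases $k\xi^{5/2}\le1$, and in the quiet case $A=O(k^{4/5}\log k)=O(k)$.

In the quiet case we first pass to a $1/f$ fraction of $\mathcal E$ with two further properties. All members have the same large indices, and for each large $j$ the mass $\lambda_j(S)=\mu(B(m_j,\Delta_1/K))$ varies by at most $1/(10k)$.

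*Step 1: an extremal cell.* We choose a subfamily that cannot be localized further at low cost, much as one passes to a spread family in work on sunflowers [2]. Write $\bar\Delta$ for the largest power of two not exceeding $\Delta$. A *cell* consists of

- a ball $B(o,\Delta)$ with $\Delta_1/2\le\Delta\le\Delta_0$;
- for each $j$, a ball $B(z_j,\rho_j)$ with $\Delta\le\rho_j\le L$;
- for each $j$, an interval $I_j$ of length $\xi\rho_j\bar\Delta$.

Its *members* are those $S\in\mathcal E$ with $c\in B(o,\Delta)$, $m_j\in B(z_j,\rho_j)$ and $\pi(z_j)\in I_j$ for all $j$. Its *value* is
$$(\text{number of members})\cdot\Delta^{-A}\,\bar\Delta^{-k}\prod_j\rho_j^{-19}.$$
Values are bounded. Fix a cell whose value is at least half the supremum.

For comparison, take the given ball of radius $\Delta_0$, all $z_j=0$, all $\rho_j=L$, and the most popular interval for $\pi(0)\in[-1,L^2]$. That cell has value at least $f^{-1}\delta\Delta_0^{-A}|\mathcal E|$. Our cell has $\Delta\ge\Delta_1/2$ and $\bar\Delta,\rho_j\ge\delta/32$, so it has as many members as the lemma requires. It remains to show that $\Delta\le\Delta_1$. Assume instead that $\Delta>\Delta_1$.

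*Step 2: the members are spread out.* Let $S$ be a uniformly random member and put $w=c-o$.

Replacing $B(o,\Delta)$ by any ball of radius $\sqrt{1-\xi^2}\,\Delta$ gives another cell. If $\bar\Delta$ halves, we also halve the intervals and keep the most popular combination; the factor $\bar\Delta^{-k}$ pays for this. By the choice of our cell, any such ball contains $c$ with probability at most $2(1-\xi^2)^{A/2}\le2\xi^4$.

For a unit vector $e$, the cap $\{w:\|w\|\le\Delta,\ \langle w,e\rangle\ge\xi\Delta\}$ lies in a ball of this radius around $\xi\Delta e$. Hence, for every fixed vector $v$,
$$\Pr\big[\|w\|^2\le(1-\xi^2)\Delta^2\big]\le2\xi^4,\qquad\Pr\big[|\langle w,v\rangle|>\xi\Delta\|v\|\big]\le4\xi^4.\tag{3}$$

We mark the data of a second member $S'$ by primes. For every point $x$,
$$\pi'(x)-\pi(x)=\pi'(z_j)-\pi(z_j)+2\langle x-z_j,w-w'\rangle,\qquad|\pi'(z_j)-\pi(z_j)|\le\xi\rho_j\Delta.\tag{4}$$
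We claim that for every fixed $x$ and every $\rho\ge\Delta$,
$$\Pr\big[\|m_j-x\|\le\rho\big]\le38\,\xi^{-1}(\rho/\rho_j)^{18}.\tag{5}$$

We may assume that $\rho<\rho_j$ and that the event is nonempty, so $\|x-z_j\|\le2\rho_j$. By (4), the values $\pi(x)$ of all members lie in a range of length $9\rho_j\Delta$. At most $19\rho_j/(\xi\rho)$ intervals of length $\xi\rho\bar\Delta$ cover this range. Replace $B(z_j,\rho_j)$ by $B(x,\rho)$ and choose the best of these intervals. This multiplies the value by at least the probability in (5) times $(\xi/19)(\rho_j/\rho)^{18}$. The value can at most double, which proves (5).

*Step 3: testing one member against another.* Choose members $S,S'$ independently and uniformly. Draw $x$ from the support distribution of $S$ and put $y=\pi'(x)$. We write $\eta$ for any term of size $O(\sqrt\xi\,\Delta^2)$. By (1), symmetry and (3),
$$\mathbb E\,y=\mathbb E\|w-w'\|^2\ge2\Delta^2-\eta.\tag{6}$$
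We will contradict this bound.

If $y>0$, then $x\in C'_j$ for a unique index $j$. Put $t=\|x-m'_j\|$. Lemma 8(a) gives $t^2\le\theta'_jy/2\le y$. Since $\pi(x)=0$ and $\|x-z_j\|\le\rho_j+t$, equation (4) gives
$$y\le5\rho_j\Delta+4\Delta\sqrt y\le5\rho_j\Delta+8\Delta^2+y/2 .$$
Therefore
$$t^2\le y\le26\rho_j\Delta,\qquad\|x-z_j\|\le7\rho_j.\tag{7}$$

First consider an index with $\rho_j>\Delta/\sqrt\xi$. The point $x$ is independent of $S'$. By (7), and (5) with $\rho=\sqrt{26\rho_j\Delta}$, this index occurs with probability $O(\xi^{-1}(\Delta/\rho_j)^9)$. Its contribution to $\mathbb E\,y$ is $O(\xi^{-1}(\Delta/\rho_j)^8\Delta^2)=O(\xi^3\Delta^2)$. All such indices together contribute at most $\eta$.

Call an outcome *ordinary* if $y>0$, if $\rho_j\le\Delta/\sqrt\xi$, and if each of
$$\langle w,m'_j-z_j\rangle,\quad\langle w,u'_j\rangle,\quad\langle w,w'\rangle,\quad\langle w',x-z_j\rangle$$
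has absolute value at most $\xi\Delta$ times the length of its second vector. For a fixed index, the two vectors in each product are independent. By (3) and a union bound over the indices, the last condition fails with probability $O(k\xi^4)$. By (7), these failures add $O(k\xi^{7/2}\Delta^2)$ to the expectation. So all outcomes that are not ordinary contribute at most $\eta$ to $\mathbb E\,y$.

For an ordinary outcome, (4) and (7) give
$$y\le2\langle x-z_j,w\rangle+\eta\qquad\text{and}\qquad y\le2\langle x-m'_j,w\rangle+\eta.\tag{8}$$
We also have
$$2\Delta t\le2\Delta\sqrt{\theta'_jy/2}\le\theta'_j\Delta^2+y/2.\tag{9}$$
Together these yield
$$y\le2\theta'_j\Delta^2+\eta.\tag{10}$$
In particular $t\le2\Delta$. Inequality (10) just fails to contradict (6), and we sharpen it differently in the two cases.

*Step 4: the quiet case.* Consider an ordinary outcome. If $j$ is not large, (10) gives $y\le\Delta^2+\eta$.

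Suppose $j$ is large. By (7), $\|x-m_j\|\le8\rho_j\le K\Delta_0$, so Lemma 8(c) gives $d_S(x)=\|x-m_j\|$. Outside an event of probability at most $1/20$, quietness then forces $\|x-m_j\|\le\Delta_1/K\le\sqrt\xi\Delta$.

Put $\phi_j(S)=\langle m_j-z_j,w\rangle$. When $x$ is this close to $m_j$, we have, up to errors $\eta$,
$$\langle x-z_j,w\rangle=\phi_j(S),\qquad\langle x-m'_j,w-w'\rangle=\phi_j(S)+\phi_j(S').$$
Suppose in addition that $\phi_j(S')\ge\phi_j(S)$. Then (8) and $\|w-w'\|^2\le2(1+\xi)\Delta^2$ give
$$y\le\langle x-m'_j,w-w'\rangle+\eta\le\sqrt2\,\Delta t+\eta\le\Delta\sqrt{\theta'_jy}+\eta\le\tfrac12\theta_j'\Delta^2+\tfrac12y+\eta .$$
So $y\le1.1\Delta^2+\eta$.

By symmetry, $\phi_j(S')<\phi_j(S)$ has probability at most $1/2$ for each fixed $j$. The probability that this happens together with $\|x-m_j\|\le\Delta_1/K$, for some large $j$, is therefore at most
$$\tfrac12\sum_{j\text{ large}}\max_S\lambda_j(S)\le0.55 .$$
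Here we used that $\sum_j\lambda_j(S)\le1$ for every $S$, by Lemma 8(c).

Thus ordinary outcomes satisfy $y\le1.1\Delta^2+\eta$ outside an event of probability at most $0.6$. On that event, (10) gives $y\le2.2\Delta^2+\eta$. Hence $\mathbb E\,y\le1.76\Delta^2+\eta$, which contradicts (6) for small $\gamma$.

*Step 5: the general case.* Put
$$\Phi=2-\sigma/3+2\langle b',x-c\rangle .$$
We always have $\Phi\ge1$. Given $S$ and $S'$, the point $x$ has mean $c$, so $\mathbb E\,\Phi=2-\sigma/3$. We claim that every ordinary outcome satisfies $y\le\Phi\Delta^2+\eta$.

If $t\le\Delta/4$, this follows from (8). Let $t>\Delta/4$. By Lemma 8(a), the component of $x-m'_j$ along $u'_j$ is at least $t^2/(2L)$. Its orthogonal component thus has length at most $t-t^3/(8L^2)$. Since $|\langle w,u'_j\rangle|\le\xi\Delta$, inequality (8) gives
$$y\le2\Delta t-\frac{\Delta^4}{256L^2}+\eta .$$
With (9) this becomes
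$$y\le\Big(2\theta'_j-\frac{\Delta^2}{128L^2}\Big)\Delta^2+\eta .$$
The vectors $m'_j-c'$ and $x-c$ differ by at most $t+2\Delta\le4\Delta$. So Lemma 8(b) gives $2\theta'_j\le\Phi-\sigma/3+48\sigma L\Delta$. Finally,
$$48\sigma L\Delta-\frac{\Delta^2}{128L^2}\le32\cdot48^2\,\sigma^2L^4\le\sigma/3 .$$
This proves the claim.

It follows that $\mathbb E\,y\le(2-\sigma/3)\Delta^2+\eta$. Here $\eta=O(\sqrt\gamma\,\sigma\Delta^2)$, so this contradicts (6) for small $\gamma$. ∎

It remains to show that all but a few short ranges of scales are quiet.

*Proof of Lemma 7.* For $S\in\mathcal F$ and $i=1,\dots,20$, let $q_i(S)$ be the least $q\in[0,\infty]$ with $\mu\{d_S\le q\}\ge i/20$. If an interval $(a,a']$ contains no $q_i(S)$, then $\mu\{a<d_S\le a'\}<1/20$.

For each $i$, record whether $q_i(S)$ is below $\delta/(8K)$ or above $1$. If it is neither, record its value rounded down to a power of two. There are at most $f/\delta$ possible records, so it suffices to count the leaders with one fixed record.

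Call a scale $\Delta\in[\delta/8,L]$ *loud* if $\Delta\ge1/(400K)$ or if $\Delta$ is within a factor $4K$ of a recorded power of two. The range $[\delta/8,L]$ splits into at most $43$ intervals of two kinds:

- intervals of loud scales, whose endpoints have ratio at most $f$;
- intervals with no loud scale in their interior.

For an interval $[\Delta_1,\Delta_0]$ of the second kind, $(\Delta_1/K,K\Delta_0]$ contains no $q_i(S)$. So it is quiet for all leaders with this record.

All centers lie in $B(0,L)$. Apply Lemma 9 to the intervals in decreasing order, each time keeping the subfamily it provides. Every application keeps a fraction $f^{-1}\delta^{O(k)}$, because either the ratio of the endpoints is at most $f$ or $A=O(k)$. In the end, the centers lie in a ball of radius $\delta/8$.

Let $S\ne S'$ be two remaining leaders, say with $x\in S\setminus S'$. The gap condition gives $r'+\delta\le\|x-c'\|\le r+\delta/4$. So their radii differ by at least $3\delta/4$, and at most $3/\delta$ leaders remain. Hence $|\mathcal F|\le f\delta^{-O(k)}$. Taking the union over all guesses, and adding a cluster of the one clustering with radii below $\delta/2$ if it exists, finishes the proof. ∎

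### 2.5 The Main Results

*Proof of Theorem 1.* Lemma 3(a) gives $N^{k(k-1)/2}$ disjoint clusterings of at most $2k^2N$ points. This is the lower bound on $D_k(n)$.

After scaling by $2/3$, these clusterings have radii at most $1$ and gap at least $2/(3\Lambda N^2)$. Taking $N=\lfloor\sqrt{2/(3\Lambda\delta)}\rfloor$ gives the lower bound on $G_k(\delta)$. If this $N$ is zero, the trivial bound $G_k(\delta)\ge1$ suffices.

The upper bound on $D_k(n)$ follows from Lemma 6, applied to each number of clusters up to $k$.

Removing a cluster from an admissible $k$-clustering leaves an admissible $(k-1)$-clustering of the remaining points. So Lemma 7 gives $G_k(\delta)\le f\delta^{-O(k)}G_{k-1}(\delta)$. Since $G_1(\delta)=1$, induction gives the upper bound on $G_k(\delta)$. ∎

*Proof of Theorem 2.* For each number of clusters up to $k$, run the recovery procedure of Lemma 6 on all $n^{O(k^2)}$ sequences. Keep the outputs that are disjoint clusterings, together with $\{P\}$. Disjointness can be tested exactly, since the centers and the squared radii are rational.

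For the lower bound, ETH and the Sparsification Lemma [12] give constants $D$ and $s>0$ such that satisfiability of 3-CNF formulas with $m$ variables, each occurring at most $D$ times, cannot be decided in time $O(2^{sm})$. An algorithm with running time $f(k)\ell^{o(k^2)}$, combined with Lemma 4 for a sufficiently large fixed $k$, would do so. ∎

**A Word on the Selection Procedure.** None of our proofs uses [9, Lemma 4], and that lemma does not hold as printed in the arXiv version, even for MEBs. Its proof assumes that the MEB of a subset of a cluster stays inside the slightly enlarged ball of the cluster. Consider, in this order, the points
$$p_1=(\tfrac45,\tfrac35),\quad p_2=(\tfrac45,-\tfrac35),\quad p_3=(-1,0),\quad p_4=(\tfrac65,0).$$
The clustering $\{p_1,p_2,p_3\},\{p_4\}$ has radii $1$ and $0$ and gap $1/5$. For small $\varepsilon$, the procedure SELECTION of [9] picks $p_1$ and then $p_2$. To recover this clustering it must give them the same label. Their ball then contains $p_4$, which is marked as covered and never selected. So no label string produces the clustering.

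This example concerns the procedure and its analysis. It does not refute the statement of the approximation theorem in [9]. Theorem 1 confirms the underlying idea that, at a given scale, the number of clusterings with separated MEBs is bounded independently of $n$ and $d$.

## A Omitted Proofs

*Proof of Lemma 5.* Sort the mass of $\nu$ by distance from $a$ and cut it into $M$ equal parts, splitting atoms if necessary. This writes $\nu=\frac1M\sum_i\nu_i$, where no point of $\nu_i$ is farther from $a$ than any point of $\nu_{i+1}$. Let $g_i$ be the mean of $\nu_i$.

Let $w_1\in\operatorname{supp}\nu_1$ be nearest to $a$. For $i\ge2$, choose $w_i\in\operatorname{supp}\nu_i$ with
$$\Big\langle w_i-g_i,\ \sum_{l<i}(w_l-g_l)\Big\rangle\le0 .$$
This is possible because the left side has mean zero when $w_i$ is drawn from $\nu_i$. Put $W=\{w_1,\dots,w_M\}$.

Given $s$, let $\nu_1,\dots,\nu_p$ be the parts supported in $B(a,s)$. Replace each of them by the point $w_i$. Since
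$$\Big\|\sum_{i\le p}(w_i-g_i)\Big\|^2\le\sum_{i\le p}\|w_i-g_i\|^2\le4ps^2,$$
the mean moves by at most $2s/\sqrt M$.

Of the other parts, only $\nu_{p+1}$ can have mass in $B(a,s)$. If it does, then $w_1\in B(a,s)$, and we move that mass to $w_1$. This moves the mean by at most a further $2s/M$. ∎

*Proof of Lemma 8.* All centers lie in the convex hull of the remaining points, which contains the origin and has diameter at most $L$. By the choice of the leader, $r_j\le r+\sigma L^2$ for all $j$. Some radius exceeds $1/2$, so $r\ge1/3$ and $\|b\|\le6\sigma L$. Also
$$\theta_j-1=\frac{r_j-r}{r+r_j}\le3\sigma L^2\le0.1 .$$
Write $D=\|c_j-c\|$, so that $D>r+r_j$. Let $\pi_j$ be the power function of $B(c_j,r_j)$.

(a) Expanding both sides shows that
$$\frac{r_j\pi(x)+r\pi_j(x)}{r+r_j}=\|x-m_j\|^2+rr_j\Big(\frac{D^2}{(r+r_j)^2}-1\Big).$$
The last term is nonnegative, and $\pi_j(x)\le0$ for $x\in C_j$. This gives the first inequality.

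The second is trivial if $r_j=0$, since then $x=m_j$. Otherwise $c_j-m_j=su_j$ with $r_j\le s\le L$. Squaring $\|x-c_j\|\le s$ gives $\|x-m_j\|^2\le2s\langle x-m_j,u_j\rangle$, and the claim follows.

(b) By the choice of the leader,
$$r_j-r\le\sigma(\|c\|^2-\|c_j\|^2)=-\sigma D^2-2\sigma\langle c,c_j-c\rangle .$$
Divide by $r+r_j$. Then use $D^2/(r+r_j)\ge1/3$ and $(c_j-c)/(r+r_j)=(m_j-c)/r$.

(c) A large index has $r_j\ge r/3\ge1/9$. The distance from $m_j$ to $B(c_j,r_j)$ is $r_j/r\le3$ times its distance to $B(c,r)$. So a point $x\in B(c,r)$ within $1/400$ of $m_j$ is within $1/100$ of $B(c_j,r_j)$.

Suppose this holds for two large indices. Then three disjoint balls of radius at least $1/9$ come within $1/100$ of $x$. Each contains a ball of radius $1/9$ whose center is within $R=\frac19+\frac1{100}$ of $x$. The three squared distances between these centers sum to at most $9R^2$, so two of the centers are within $\sqrt3R<2/9$ of each other. This contradicts disjointness. ∎
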